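\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\a{{\bf a}}\def\e{{\bf e}}\def\g{{\bf g}}\def\o{{\bf o}}
\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}
\def\y{{\bf y}}\def\z{{\bf z}}\def\V{{\bf V}}\def\0{{\bf 0}}
\def\bxi{{\boldsymbol\xi}}\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}
\def\WM{{\mathcal W}}\def\HM{{\mathcal H}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{LASEL: Look-Ahead Sample Selection\\ with a Near-Optimal Number of Full Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample selection accelerates training by differentiating only a subset of the losses, at the price of passes over the full training set to choose that subset. For weakly convex losses, ADASS (Zhao, Gao and Li, 2019) reaches a squared Moreau gradient of $O(1/T)$ after $T$ stages. It selects $\Theta(T)$ times, and its guarantee assumes that the discarded samples are insignificant at every stage. We propose \underline{l}ook-\underline{a}head \underline{sel}ection (LASEL), which also measures loss differences at points extrapolated along the training trajectory. LASEL attains the same rate with no insignificance assumption and only $O(T^{3/4})$ selections. It does not know the local Lipschitz constants of the losses, but only a bound $G$ on their mean. It finds an $\epsilon$-stationary point with $O(G^2\epsilon^{-4})$ subgradients, a number independent of the size $n$ of the training set, and $\tilde O(\epsilon^{-3/2})$ passes of loss evaluations. We also prove that every randomized algorithm needs $\Omega(n\epsilon^{-3/2})$ queries, so the total cost of LASEL is optimal up to logarithmic factors.
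\end{abstract}

\section{Introduction}
We consider training by empirical risk minimization,
\begin{align}\label{eq:erm}
\min_{\w\in\RB^d}F(\w):=\frac1n\sum_{i=1}^nf_i(\w),
\end{align}
where each loss $f_i$ is $c$-weakly convex and may be nonsmooth. Stochastic subgradient methods find an $\epsilon$-stationary point of the Moreau envelope in $O(c\Delta L^2/\epsilon^4)$ steps, where $\Delta$ is the initial gap and $L^2$ bounds the second moment of the sampled subgradient \citep{DD19,DG19,Chen19}. This is optimal for a single Lipschitz function \citep{LP26,Liu26}. In a finite sum, however, a few samples may carry most of the subgradient norm. Under uniform sampling, $L^2$ can then be $n$ times the squared mean norm. Three categories of methods try to avoid this loss.

The first category fixes a sampling distribution in advance, proportional to the Lipschitz constants of the losses \citep{ZZ15}. All $n$ constants must be known, and each must be valid for the whole run. A sample that matters only briefly is therefore paid for throughout.

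The second category learns the distribution during training. The bandit methods of \citet{Nam17} and \citet{Bor18} compete with the best fixed distribution. \citet{ES20} track a changing distribution, using smoothness of the losses. Other methods rely on computable bounds on the gradient norms \citep{SRJ17,KF18}.

The third category inspects the full training set from time to time and trains on a subset in between. Coreset methods choose the subset by matching gradients \citep{MBL20,YKM23}. ADASS \citep{ZGL19}, the closest work to ours, uses loss values only. It treats the recent change of each loss as an estimate of its \emph{local} Lipschitz constant and discards the samples with small estimates. Its convergence theorems give a squared Moreau gradient of $O(1/T)$ after $T$ stages for nonsmooth weakly convex losses.

These theorems leave two problems open. First, they assume that the discarded part of the objective is \emph{insignificant} at every stage: its variation must be controlled by the progress available in that stage. The selection rule does not enforce this, and without it ADASS can fail (Section~\ref{sec:backward}). Second, ADASS selects with a fixed period, hence $\Theta(T)$ times, and each selection evaluates all $n$ losses. For large $n$ these passes dominate the cost, and it is natural to ask how many are really needed.

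In this paper we solve both problems. Let $G$ bound the mean of the local Lipschitz constants on balls of radius $r$. The individual constants are unknown and may change arbitrarily from ball to ball. Our contributions are the following.
\begin{itemize}
\item We propose LASEL, which selects samples from loss values alone. It attains the $O(1/T)$ rate for the full objective with no insignificance assumption (Theorems~\ref{thm:main} and~\ref{thm:square}).
\item LASEL uses $O(c\Delta G^2/\epsilon^4)$ subgradients. This is the bound one would obtain by recomputing the ideal sampling distribution before every step.
\item LASEL selects only $O(\Delta\sqrt G/(r\epsilon^{3/2}))=O(T^{3/4})$ times. The saving comes from probing the losses ahead of the current parameter.
\item The exponent $3/2$ cannot be improved by any randomized algorithm (Theorem~\ref{thm:lower}). For $\Delta/G\le r\le G/c$ and small $\epsilon$, the query complexity of the problem is
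\[
\tilde\Theta\Big(\frac{c\Delta G^2}{\epsilon^4}+n\,\frac{\Delta\sqrt G}{r\,\epsilon^{3/2}}\Big).
\]
The lower bound for the first term is due to \citet{LP26} and \citet{Liu26}. The upper bound and the lower bound for the second term are, to our knowledge, new.
\end{itemize}
All proofs are in the appendix.

\section{Preliminary}
We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $B(\w,r)$ is a closed ball, and $[n]=\{1,\dots,n\}$.
\item $\g_i(\x)\in\partial f_i(\x)$ is the subgradient returned by the oracle, a Borel function of $\x$, and $\bar\g(\x)=\frac1n\sum_i\g_i(\x)\in\partial F(\x)$.
\item A \emph{forward pass} evaluates $f_1,\dots,f_n$ at one point and computes no subgradient.
\item $O,\Omega,\Theta$ hide absolute constants when all parameters are displayed. A tilde also hides logarithmic factors.
\end{itemize}

\begin{definition}
A function $f:\RB^d\to\RB$ is $c$-weakly convex if $f+\frac c2\|\cdot\|^2$ is convex. In that case
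\begin{align}\label{eq:wc}
f(\x')\ge f(\x)+\g^T(\x'-\x)-\tfrac c2\|\x'-\x\|^2\qquad\text{for all }\x,\x'\text{ and }\g\in\partial f(\x).
\end{align}
\end{definition}

\begin{definition}
The local Lipschitz constant of $f_i$ is $L_i(\w,r)=\sup\{\|\g\|:\g\in\partial f_i(\x),\ \x\in B(\w,r)\}$. Its mean is $\bar L(\w,r)=\frac1n\sum_iL_i(\w,r)$.
\end{definition}

\begin{assumption}\label{ass}
Each $f_i$ is $c$-weakly convex, and the initial point satisfies $F(\w_0)-\inf F\le\Delta$. Moreover, $\bar L(\w,r)\le G$ whenever $F(\w)\le F(\w_0)$, and $cr\le G$.
\end{assumption}

The condition $cr\le G$ can be met by decreasing $r$. A finite $G$ exists whenever the initial sublevel set is bounded. Algorithms are given the four numbers $c,\Delta,r,G$ and nothing about individual samples.

We measure stationarity by the Moreau envelope $M(\w)=\min_\x\{F(\x)+c\|\x-\w\|^2\}$. If $\w^\sharp$ is the minimizer, then
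\begin{align}\label{eq:moreau}
\nabla M(\w)=2c(\w-\w^\sharp)\in\partial F(\w^\sharp)
\end{align}
\citep{DD19}. We call $\w$ \emph{$\epsilon$-stationary} if $\|\nabla M(\w)\|\le\epsilon$. \citet{ZGL19} restrict the minimum to a ball around $\w$. That cannot increase $\|\w-\w^\sharp\|$, so our upper bounds also cover their measure.

The envelope is controlled by the decrease available in a small ball.

\begin{lemma}\label{lem:gap}
For $\rho>0$ let $\gap(\w)=F(\w)-\min_{B(\w,\rho)}F$. Then $\|\nabla M(\w)\|\le4\gap(\w)/\rho+2c\rho$.
\end{lemma}

\section{A Simple Case: Hinge Loss}\label{sec:hinge}
The hinge loss shows where the exponent $3/2$ comes from. This section is motivation only, and the proofs do not use it.

Let $f_i(\w)=\lambda\max\{0,-D(\w)\}$, where $D(\w)=b-\v^T\w$ and $\|\v\|=1$. Suppose that we select at a point $\y$ and then train within distance $\ell$ of it. The dangerous case is $0<D(\y)\le\ell$: the loss is flat at $\y$, but becomes steep before the next selection.

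Take an earlier point $\o$ of the trajectory and an integer $m$, and probe the losses at
\[
\e=\y+(\y-\o)/m .
\]
Since $D$ is affine, $D(\o)+mD(\e)=(m+1)D(\y)\le(m+1)\ell$. So either $D(\e)<0$ and the probe reveals the sample, or $D(\o)\le(m+1)\ell$. If $\ell\approx r/m$, the second case means that the sample was already counted in $\bar L(\o,r)$. Hence the sum of $\lambda/n$ over all unforeseen samples is at most $G$, for as long as we keep the same $\o$.

We can keep $\o$ while the probe stays within distance $r$ of $\y$, which is for about $m^2$ selections. If each unforeseen sample is remembered once it appears, the missed slope is about $G/m^2$ per selection. Setting this equal to $\epsilon$ gives $\ell\approx r\sqrt{\epsilon/G}$. A descent path with slope $\epsilon$ has length at most $\Delta/\epsilon$, so we expect $\Delta\sqrt G/(r\epsilon^{3/2})$ selections. Without the probe, the reference point must change every $r/\ell$ selections, and the same count gives $\Delta G/(r\epsilon^2)$.

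\section{Analysis of Selection Criteria}
We now turn to general weakly convex losses. We first show that loss differences along the past trajectory are not enough, and then develop the two tools that replace them.

\subsection{Selection by Past Loss Differences}\label{sec:backward}
ADASS keeps the samples with the largest recent loss differences, until they account for a fraction $\alpha<1$ of the total. Let $n=d=2$ and $f_i(\w)=w_i^2/2$. Start at $(b,1)$ with $b^2>\max\{1,\alpha/(1-\alpha)\}$, and solve every proximal subproblem exactly. The first period uses both samples and multiplies both coordinates by the same factor in $(0,1)$. The two loss differences have ratio $b^2:1$, so only sample~1 is kept. From then on $w_2$ never moves, the loss difference of sample~2 is zero, and that sample never returns. The limit is not stationary. Thus the insignificance assumption cannot be removed without changing the rule.

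\subsection{Selection by Random Loss Differences}
Random directions see what the trajectory misses. Given $\sigma\in(0,r]$ and $\delta\in(0,1)$, put
\[
Q=\lceil24\log(4n/\delta)\rceil,\qquad \tau=\delta\sigma/(32n^2d^2Q).
\]
To \emph{scan} a point $\x$, draw a \emph{base point} $\x'$ uniformly from $B(\x,\sigma)$ and directions $\u_1,\dots,\u_Q$ uniformly from $\{\pm1\}^d$, all independently. Return the scores
\begin{align}\label{eq:scan}
b_i=\frac G2+2\Bigg(\frac1Q\sum_{l=1}^Q\Big(\frac{f_i(\x'+\tau\u_l)-f_i(\x')}{\tau}\Big)^2\Bigg)^{1/2},\qquad i\in[n].
\end{align}
A scan costs $Q+1$ forward passes. Randomizing the base point at a larger scale than the finite difference is an idea of \citet{DJWW15}.

\begin{lemma}\label{lem:scan}
Let Assumption~\ref{ass} hold and let $\bar L(\x,2\sigma)\le G$. With probability at least $1-\delta$ the scan is \emph{accurate}, meaning that
\[
\|\g_i(\x')\|\le b_i\le3\|\g_i(\x')\|+G\qquad\text{for all }i\in[n].
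\]
\end{lemma}

\subsection{Selection by Looking Ahead}
The next lemma extends the dichotomy of Section~\ref{sec:hinge} to all weakly convex losses. A large subgradient at a new point $\z$ is either visible at $\o$ or $\e$, or already counted in the local Lipschitz constant at $\o$.

\begin{lemma}\label{lem:ahead}
Let $f$ be $c$-weakly convex and $L$-Lipschitz on $B(\o,R)$, and let $m,W\ge1$. Suppose that
\[
\|\o+m\e-(m+1)\z\|\le\frac R2,\qquad\|\z-\o\|\le\frac{WR}2,\qquad\|\z-\e\|\le\frac{WR}{2m}.
\]
Then any subgradients $\g_\z,\g_\o,\g_\e$ of $f$ at these three points satisfy
\[
\|\g_\z\|\le2L+W(\|\g_\o\|+\|\g_\e\|)+3cRW^2 .
\]
\end{lemma}

The coefficient of $L$ does not grow with $W$, although $\z$ may be far outside $B(\o,R)$. The last term is the price of nonconvexity. Because of it, we look ahead from several earlier points, one for each dyadic $W$.

\section{LASEL}
LASEL takes a power of two $m\ge2$ and a failure probability $\beta\in(0,1/2]$. It runs $J$ \emph{periods}. Each period makes one selection, followed by $p$ \emph{stages} of $K$ steps. We set
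\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\frac r{8m},\qquad p=\Big\lceil\frac{c\ell m^2}G\Big\rceil,\qquad\rho=\frac\ell p,\qquad J=m^2\Big\lceil\frac\Delta{G\ell}+\log\frac3\beta\Big\rceil,\qquad T=Jp,\\
K=m^4,\qquad\eta=\frac\rho{5Gm^2},\qquad\sigma=\frac\rho{m^2},\qquad\WM=\{1,2,4,\dots,m\},\qquad\delta=\frac\beta{3J(2|\WM|+1)}.
\end{gathered}
\end{equation}
For $W\in\WM$, split the periods $0,\dots,J-1$ into consecutive \emph{$W$-blocks} of length $Wm$. Let $j(W)=Wm\lfloor j/(Wm)\rfloor$ be the first period of the $W$-block that contains $j$. The method is given in Algorithms~\ref{alg:lasel} and~\ref{alg:stage}. An empty maximum is zero.

\begin{algorithm}[t]
\caption{Look-Ahead Selection (LASEL)}\label{alg:lasel}
\begin{algorithmic}[1]
\STATE Initialization: $\y_0=\w_0$ and the parameters in (\ref{eq:par});
\FOR{$j=0,\dots,J-1$}
\STATE For each $W\in\WM$, scan $\y_{j(W)}$ and $\y_j+(\y_j-\y_{j(W)})/m$, and let $b_{ij}^W$ be the sum of the two scores of sample $i$;
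\STATE Form the weight vector $\a_j$ with entries
\begin{align}\label{eq:weights}
a_{ij}=G+\max_{j(1)\le k<j}b_{ik}+\frac1m\max_{j(m)\le k<j}b_{ik}+\sum_{W\in\WM}\frac{b_{ij}^W}W;
\end{align}
\STATE Starting from $\y_j$, run $p$ stages with weights $\a_j$, each centered at the output of the previous one;
\STATE Scan the output of a uniformly random one of these stages, and call the scores $b_{ij}$;
\STATE Let $\y_{j+1}$ be whichever of $\y_j$ and the last output has the smaller value of $F$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One stage with center $\w$ and weights $\a$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Let $A=\frac1n\sum_ia_i$ and $\x_0=\w$;
\STATE Draw the training subset $i_0,\dots,i_{K-1}$ independently, with $\Pr(i_s=i)=a_i/(nA)$;
\FOR{$s=0,\dots,K-1$}
\STATE Draw $\x_s'$ uniformly from $B(\x_s,\sigma)$ and compute $\g=\g_{i_s}(\x_s')$;
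\STATE Let $\v_s=(A/a_{i_s})\g$ if $\|\g\|\le m^2a_{i_s}$, and $\v_s=\0$ otherwise;
\STATE Let $\x_{s+1}$ be the projection of $\x_s-\eta\v_s$ onto $B(\w,\rho)$;
\ENDFOR
\STATE Output $\x_s$ for a uniformly random $s\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

The weights (\ref{eq:weights}) consist of a floor, a short memory, a discounted long memory, and the look-ahead scores. Each stage is projected SGD with importance sampling. Discarding unusually large subgradients is a variant of gradient clipping \citep{MJ21}.

A single quantity controls both the variance and the bias of a step:
\[
\Psi_j(\x)=\frac1n\sum_{i=1}^n\|\g_i(\x)\|\min\Big\{\frac{\|\g_i(\x)\|}{a_{ij}},\,m^2\Big\}.
\]
Weights recomputed at $\x$ itself would give $\Psi_j(\x)\le G$. Our key lemma says that the weights (\ref{eq:weights}) do as well on average, up to a constant, along \emph{every} trajectory. Let $\z_j$ be the base point of the scan in line~6.

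\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold and let $J$ be a multiple of $m^2$. Suppose that all scans are accurate, and that $F(\y_j)\le F(\w_0)$, $\|\y_{j+1}-\y_j\|\le\ell$ and $\|\z_j-\y_j\|\le\ell+\sigma$ for all $j$. Then
\[
\frac1n\sum_{i=1}^na_{ij}\le25G\quad\text{for all }j,\qquad\text{and}\qquad\sum_{j=0}^{J-1}\Psi_j(\z_j)\le256\,GJ .
\]
\end{lemma}

Let $\w_1,\dots,\w_T$ be the centers of the stages. We obtain the following convergence result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There is an absolute constant $C$ such that, with probability at least $1-\beta$,
\[
\frac1T\sum_{t=1}^T\|\nabla M(\w_t)\|\le\epsilon:=\frac{CG}{m^2}.
\]
LASEL uses $KT$ subgradients and $O(J\log m\,\log(nJ/\beta))$ forward passes. If $m\ge8G/(cr)$ and $m\ge(Gr/\Delta)\log(3/\beta)$, then
\[
T=\Theta\Big(\frac{c\Delta}{\epsilon^2}\Big),\qquad KT=\Theta\Big(\frac{c\Delta G^2}{\epsilon^4}\Big),\qquad J=\Theta\Big(\frac{\Delta\sqrt G}{r\epsilon^{3/2}}\Big)=\Theta\Big(\frac{\Delta^{1/4}G^{1/2}}{c^{3/4}\,r}\,T^{3/4}\Big).
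\]
\end{theorem}

The theorems of \citet{ZGL19} bound the expected \emph{squared} gradient at a randomly chosen center. The next theorem gives this guarantee for a center chosen by a short validation step.

\begin{theorem}\label{thm:square}
Let Assumption~\ref{ass} hold and take $\beta=m^{-4}$. Using $O(m^2\log^2m)$ additional selections and stages, one can choose $\hat\w\in\{\w_1,\dots,\w_T\}$ with $\EB\|\nabla M(\hat\w)\|^2=O(G^2/m^4)$. In particular, for fixed $c,\Delta,r,G$ and all large $m$,
\[
\EB\|\nabla M(\hat\w)\|^2=O(c\Delta/T),
\]
and the whole procedure uses $O(T)$ stages and $O(T^{3/4})$ selections.
\end{theorem}

Compared with ADASS, the rate is unchanged, the insignificance assumption is gone, and the number of selections falls from $\Theta(T)$ to $O(T^{3/4})$. The subset size is also explicit: a stage visits at most $K=O(G^2/\epsilon^2)$ samples, whatever $n$ is. In exchange, LASEL needs the bounds $G$ and $\Delta$, and a selection takes polylogarithmically many forward passes. The dimension affects only the finite-difference step $\tau$.

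\section{Lower Bound}
In this section an algorithm may be randomized and may query any pair $(i,\x)$. Each query returns $f_i(\x)$ and the whole set $\partial f_i(\x)$. A forward pass therefore costs $n$ queries.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let $n\ge1$, $cr\le G$ and
\begin{align}\label{eq:small}
0<\epsilon\le\kappa_0\min\Big\{\frac{c^2r^2}G,\ \frac{\Delta^2}{Gr^2}\Big\}.
\end{align}
For every algorithm that makes at most
\[
\kappa_1\,n\,\min\Big\{1,\frac\Delta{Gr}\Big\}\Big(\frac G\epsilon\Big)^{3/2}
\]
queries, there is an instance satisfying Assumption~\ref{ass} on which its output is $\epsilon$-stationary with probability at most $1/10$. The dimension of the instance depends only on $n$ and the parameters above.
\end{theorem}

The hard instance is a chain of hinge losses, each belonging to a random sample. Groups of about $G/\epsilon$ hinges approach the descent path together, so slowly that no extrapolation exposes them early. The hinges must then be found one after another, and each search costs $\Omega(n)$ queries.

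\begin{corollary}\label{cor}
Let $\Delta/G\le r\le G/c$ and let (\ref{eq:small}) hold with a sufficiently small absolute constant $\kappa_0$. Over all dimensions, the number of queries needed to find an $\epsilon$-stationary point with probability $1/2$ under Assumption~\ref{ass} is
\[
\tilde\Theta\Big(\frac{c\Delta G^2}{\epsilon^4}+n\,\frac{\Delta\sqrt G}{r\,\epsilon^{3/2}}\Big).
\]
\end{corollary}

When $\Delta>Gr$, the powers of $n$ and $\epsilon$ in Theorems~\ref{thm:main} and~\ref{thm:lower} still agree, but the two bounds on the selection cost differ by the factor $\Delta/(Gr)$.

\section{Conclusion}
We have shown that sample selection for weakly convex losses needs no insignificance assumption, and that it can be done far less often than once per stage. By probing the losses ahead of the trajectory, LASEL achieves the subgradient bound of ideal importance sampling with $\tilde O(\epsilon^{-3/2})$ forward passes, and this exponent is optimal. The results are theoretical, and we have not optimized the constants. The exact dependence on $\Delta$ when $\Delta>Gr$ remains open.

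\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $D=\|\w-\w^\sharp\|$, so that $\|\nabla M(\w)\|=2cD$. The claim is clear if $D\le\rho$. Otherwise let $\u=\w+(\rho/D)(\w^\sharp-\w)\in B(\w,\rho)$. The function $\Phi=F+c\|\cdot-\w\|^2$ is $c$-strongly convex with minimizer $\w^\sharp$. Hence
\[
F(\u)\le\Phi(\u)\le\Phi(\w)-\frac\rho D\big(\Phi(\w)-\Phi(\w^\sharp)\big)\le F(\w)-\frac{c\rho D}2,
\]
which gives $\gap(\w)\ge\rho\|\nabla M(\w)\|/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Fix $i$ and one direction $\u=\u_l$, and let $q=(f_i(\x'+\tau\u)-f_i(\x'))/\tau$. Applying (\ref{eq:wc}) at both endpoints gives
\[
-\frac{c\tau d}2\le q-\g_i(\x')^T\u\le Z-\frac{c\tau d}2,\qquad Z:=\big(\g_i(\x'+\tau\u)-\g_i(\x')\big)^T\u+c\tau d .
\]
In particular $Z\ge0$ and $|q-\g_i(\x')^T\u|\le Z+c\tau d/2$.

Given $\u$, the points $\x'$ and $\x'+\tau\u$ are uniform on two balls of radius $\sigma$ whose intersection contains a ball of radius $\sigma-\tau\sqrt d$. Their total variation distance is therefore at most $d^{3/2}\tau/\sigma$. Both balls lie in $B(\x,2\sigma)$, where $|\g_i^T\u|\le nG\sqrt d$. Thus $\EB Z\le2nGd^2\tau/\sigma+c\tau d$. Since $c\le G/\sigma$,
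\[
\EB|q-\g_i(\x')^T\u|\le4nGd^2\tau/\sigma .
\]
By Markov's inequality and a union bound over the $nQ$ pairs $(i,l)$, all these errors are at most $G/4$ with probability at least $1-\delta/2$.

For a fixed vector $\g$, the tail bound of \citet{Ach03} with relative error $1/2$ states that $\frac1Q\sum_l(\g^T\u_l)^2\in[\frac12\|\g\|^2,\frac32\|\g\|^2]$ with probability at least $1-2\exp(-Q/24)$. Given $\x'$, this holds for all the vectors $\g_i(\x')$ with probability at least $1-\delta/2$. On both events, the triangle inequality in (\ref{eq:scan}) gives $\sqrt2\|\g_i(\x')\|\le b_i\le\sqrt6\|\g_i(\x')\|+G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ahead}]
We may assume $\g_\z\ne\0$. Let $\o'=\o+R\g_\z/\|\g_\z\|$. Apply (\ref{eq:wc}) from $\z$ to $\o'$, and add $m$ times the same inequality from $\z$ to $\e$:
\[
\g_\z^T\big(\o'+m\e-(m+1)\z\big)\le f(\o')-f(\z)+m\big(f(\e)-f(\z)\big)+\frac c2\|\o'-\z\|^2+\frac{mc}2\|\e-\z\|^2 .
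\]
The left side is at least $R\|\g_\z\|/2$. On the right, $f(\o')\le f(\o)+LR$ and $\|\o'-\z\|\le3WR/2$. Also, by (\ref{eq:wc}),
\[
f(\x)-f(\z)\le\|\g_\x\|\|\x-\z\|+\tfrac c2\|\x-\z\|^2\qquad\text{for }\x\in\{\o,\e\}.
\]
Hence
\[
\frac R2\|\g_\z\|\le LR+\frac{WR}2(\|\g_\o\|+\|\g_\e\|)+\Big(\frac98+\frac18+\frac1{4m}\Big)cW^2R^2 .
\]
Multiplying by $2/R$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\lambda_{ij}=\|\g_i(\z_j)\|$ and $L_{ij}^W=L_i(\y_{j(W)},r)$. The number $L_{ij}^W$ is constant on each $W$-block, and its mean over $i$ is at most $G$. We use $\sigma\le\ell/2$, $r=8m\ell$ and $\|\y_j-\y_{j(W)}\|\le(Wm-1)\ell$.

\emph{Step 1: the mean weight.} Every base point lies within distance $r$ of one of the points $\y_k$. So the scores of any scan have mean at most $4G$, and the last term of (\ref{eq:weights}) has mean at most $\sum_W8G/W\le16G$. Next, $\z_k\in B(\y_{k(1)},r)$, so
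\begin{align}\label{eq:short}
\lambda_{ik}\le L_{ik}^1\qquad\text{and}\qquad\lambda_{ik}\le b_{ik}\le3L_{ik}^1+G .
\end{align}
The maximum of $b_{ik}$ over one $1$-block thus has mean at most $4G$. An $m$-block consists of $m$ such blocks, so each memory term in (\ref{eq:weights}) has mean at most $4G$. The total is at most $G+4G+4G+16G=25G$.

\emph{Step 2: looking ahead.} Fix $j$ and $W$. Let $\o$ and $\e$ be the base points of the two scans in line~3, and let $R=6m\ell$. Then
\begin{gather*}
\|\o+m\e-(m+1)\z_j\|\le(m+1)(\ell+2\sigma)\le3m\ell,\\
\|\z_j-\o\|\le Wm\ell+2\sigma\le3Wm\ell,\qquad\|\z_j-\e\|\le W\ell+\ell+2\sigma\le3W\ell .
\end{gather*}
Also $B(\o,R)\subseteq B(\y_{j(W)},r)$ and $cR\le G$. Since $a_{ij}\ge G+b_{ij}^W/W$, Lemma~\ref{lem:ahead} gives
\begin{align}\label{eq:ahead}
\lambda_{ij}\le2L_{ij}^W+Wb_{ij}^W+3GW^2\le2L_{ij}^W+3W^2a_{ij}.
\end{align}

\emph{Step 3: charging.} Let $\Gamma_{ij}=\lambda_{ij}/a_{ij}$. We bound $\frac1n\sum_{i,j}\lambda_{ij}\min\{\Gamma_{ij},m^2\}$ by splitting the pairs $(i,j)$ into three kinds.

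(a) The pairs with $\Gamma_{ij}\le2$ contribute at most $2GJ$, by (\ref{eq:short}).

(b) Suppose $2<\Gamma_{ij}<6m$. Because of the short memory, $\lambda_{ij}$ is more than twice every earlier $\lambda_{ik}$ in its $1$-block. For fixed $i$, such values therefore sum to at most $2L_{ij}^1$ over a $1$-block. There are $J/m$ of these blocks, so the contribution is at most $6m\cdot2G\cdot J/m=12GJ$.

(c) Suppose $\Gamma_{ij}\ge6m$. Assign the pair to the largest $W\in\WM$ with $6W^2\le\Gamma_{ij}$. Then $\min\{\Gamma_{ij},m^2\}\le24W^2$, and (\ref{eq:ahead}) yields $\lambda_{ij}\le4L_{ij}^W$. Because of the long memory, $\lambda_{ij}\ge6ma_{ij}$ is at least six times every earlier $\lambda_{ik}$ in its $m$-block, which contains its $W$-block. For fixed $i$, the values assigned to $W$ therefore sum to at most $\frac65\cdot4L_{ij}^W\le5L_{ij}^W$ over a $W$-block. There are $J/(Wm)$ of these blocks, so the contribution is at most
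\[
\sum_{W\in\WM}24W^2\cdot5G\cdot\frac J{Wm}\le240\,GJ .
\]
The three contributions sum to less than $256\,GJ$.
\end{proof}

\section{Proofs of the Convergence Theorems}
Call a run of lines 3--6 of Algorithm~\ref{alg:lasel} \emph{admissible} if the following hold:
\begin{itemize}
\item its number of periods $J$ is a multiple of $m^2$ with $J\ge m^2\log(3/\beta)$, and $\delta$ is defined from $J$ and $\beta$ as in (\ref{eq:par});
\item $F(\y_j)\le F(\w_0)$ and $\|\y_{j+1}-\y_j\|\le\ell$ for all $j$;
\item all periods have the same number of stages, and each stage center $\w$ in period $j$ is determined by the past and satisfies $B(\w,\rho)\subseteq B(\y_j,\ell)$.
\end{itemize}
LASEL is admissible, by line~7 and $p\rho=\ell$. The \emph{error} of a stage with center $\w$ and output $\w^+$ is $F(\w^+)-\min_{B(\w,\rho)}F$. It lies in $[0,2G\rho]$, since $F$ is $G$-Lipschitz on $B(\y_j,r)$.

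\begin{lemma}\label{lem:error}
In an admissible run, with probability at least $1-\beta$, the average error of the stages is at most $C_1\rho G/m^2$, where $C_1=5160$.
\end{lemma}

\begin{proof}
Consider a corrected run, in which every score is projected onto the interval given in Lemma~\ref{lem:scan}. It agrees with the real run until the first inaccurate scan. Every scanned point $\x$ has $B(\x,2\sigma)\subseteq B(\y_k,r)$ for some $k$, and there are $J(2|\WM|+1)$ scans. So the two runs differ with probability at most $\beta/3$. We analyze the corrected run, to which Lemma~\ref{lem:key} applies on every path.

\emph{One stage.} Consider a stage in period $j$, and let $\u$ minimize $F$ on $B(\w,\rho)$. We have $\|\x_s'-\u\|\le3\rho$, $\sigma=\rho/m^2$ and $c\rho\le G/m^2$. By (\ref{eq:wc}) and Lipschitz continuity,
\[
F(\x_s)-F(\u)\le\bar\g(\x_s')^T(\x_s-\u)+2G\sigma+\frac92c\rho^2\le\bar\g(\x_s')^T(\x_s-\u)+\frac{13\rho G}{2m^2}.
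\]
Let $\EB_s$ denote expectation over $i_s$, which is independent of $\x_s$ and $\x_s'$. The definition of $\v_s$ gives
\[
\|\EB_s\v_s-\bar\g(\x_s')\|\le\frac{\Psi_j(\x_s')}{m^2},\qquad\EB_s\|\v_s\|^2\le A\Psi_j(\x_s')\le25G\,\Psi_j(\x_s').
\]
Projected gradient steps satisfy $\sum_s\v_s^T(\x_s-\u)\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_s\|\v_s\|^2$ \citep{Zin03}. We combine these bounds, using $\|\x_s-\u\|\le2\rho$. Conditionally on the start of the stage,
\begin{align}\label{eq:stage}
\EB[F(\w^+)-F(\u)]\le\frac\rho{m^2}\Big(9G+\frac5K\sum_{s=0}^{K-1}\EB\Psi_j(\x_s')\Big).
\end{align}

\emph{One period.} Let $\HM_j$ be the history through line~4 of period $j$. Let $X_j$ be the average error in that period, and let $Y_j=\Psi_j(\z_j)$. Then $X_j\in[0,2G\rho]$ and $Y_j\in[0,Gm^2]$. Given $\HM_j$, the point $\z_j$ has the same distribution as $\x_s'$ for a uniformly random stage and step of the period. So (\ref{eq:stage}) gives
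\[
\EB[X_j|\HM_j]\le\frac\rho{m^2}\big(9G+5\,\EB[Y_j|\HM_j]\big).
\]

\emph{All periods.} On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Hence, for $\HM_{j+1}$-measurable $Z_j\in[0,1]$ with $\mu_j=\EB[Z_j|\HM_j]$, both $\exp\sum_j(Z_j-2\mu_j)$ and $\exp\sum_j(\mu_j/2-Z_j)$ have expectation at most one. Apply Markov's inequality to the first with $Z_j=X_j/(2G\rho)$, and to the second with $Z_j=Y_j/(Gm^2)$. Since $\log(3/\beta)\le J/m^2$, with probability at least $1-2\beta/3$ we have
\[
\sum_jX_j\le2\sum_j\EB[X_j|\HM_j]+\frac{2\rho GJ}{m^2},\qquad\sum_j\EB[Y_j|\HM_j]\le2\sum_jY_j+2GJ\le514\,GJ .
\]
The last step is Lemma~\ref{lem:key}. Thus $\frac1J\sum_jX_j\le(2(9+5\cdot514)+2)\rho G/m^2=C_1\rho G/m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each stage, $\gap(\w_t)$ equals $F(\w_t)-F(\w_t^+)$ plus the error of the stage. Within period $j$ the differences telescope, and by line~7 their sum is at most $F(\y_j)-F(\y_{j+1})$. Their total is therefore at most $\Delta$. By (\ref{eq:par}), $\Delta/T=\Delta\rho/(J\ell)\le\rho G/m^2$. On the event of Lemma~\ref{lem:error},
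\begin{align}\label{eq:avg}
\frac1T\sum_{t=1}^T\gap(\w_t)\le(C_1+1)\frac{\rho G}{m^2}.
\end{align}
Lemma~\ref{lem:gap} now gives the claim with $C=4C_1+6$.

A stage uses $K$ subgradients. A period uses $2|\WM|+1$ scans and two evaluations of $F$. Under the two conditions on $m$, we have $c\ell m^2/G=crm/(8G)\ge1$ and $\Delta/(G\ell)=8\Delta m/(Gr)\ge8\log(3/\beta)$. So $p=\Theta(crm/G)$ and $J=\Theta(\Delta m^3/(Gr))$, and the stated counts follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Put $\theta=\rho G/m^2$. Draw $k=\lceil\log_2(1/\beta)\rceil$ candidates independently and uniformly from $\w_1,\dots,\w_T$. When (\ref{eq:avg}) holds, at least half of the centers have gap at most $2(C_1+1)\theta$. So, with probability at least $1-2\beta$, some candidate has this property.

For each candidate $\w$, let $\y$ be the starting point of its period. Make a new run of $m^2\lceil\log(3k/\beta)\rceil$ periods with failure probability $\beta/k$, keeping $\ell,\rho,K,\eta,\sigma$ unchanged. In this run every $\y_j$ equals $\y$, and every period has a single stage, centered at $\w$. The run is admissible.

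Evaluate $F$ at its outputs, and estimate $\gap(\w)$ by $F(\w)$ minus the smallest value found. By Lemma~\ref{lem:error}, with probability at least $1-\beta$ every estimate lies in $[\gap(\w)-C_1\theta,\ \gap(\w)]$.

Let $\hat\w$ be the candidate with the smallest estimate. With probability at least $1-3\beta$ we have $\gap(\hat\w)\le(3C_1+2)\theta$, and then $\|\nabla M(\hat\w)\|=O(G/m^2)$ by Lemma~\ref{lem:gap}. In all cases $\gap(\hat\w)\le G\rho$, so $\|\nabla M(\hat\w)\|\le5G$. With $\beta=m^{-4}$ this gives $\EB\|\nabla M(\hat\w)\|^2=O(G^2/m^4)$. For fixed $c,\Delta,r,G$ and large $m$, the conditions of Theorem~\ref{thm:main} hold and $m^2\log^2m=o(J)$.
\end{proof}

\section{Proof of the Lower Bound}
The construction borrows several devices. Chains of products of step functions come from \citet{CDHS20}. Random rotations are used as in \citet{WS16}, and the radial branch as in \citet{DGz20}. Distributing the links of a chain among the components appears in \citet{XLZ19} and \citet{ZCLZ26}. The new ingredient is the set of coordinates $q_e$ below. They keep almost all hinges far from any given point, while every loss remains weakly convex.

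\subsection{The Chain}
Fix integers $m\ge32$ and $1\le E\le m$, and let $N=m^2$ and $H=EN$. Split $[H]$ into consecutive groups $I_1,\dots,I_E$ of size $N$, and let $e(t)$ be the group of $t$. The variable $\bxi\in\RB^D$, where $D=2H+E$, has coordinates $u_t,s_t$ for $t\in[H]$ and $q_e$ for $e\in[E]$. Define
\[
P=\Big\{\bxi:\ u_t,s_t\in[-1,6],\quad q_e\in[0,N],\quad\sum\nolimits_eq_e\le3N\Big\}.
\]
Fix smooth nondecreasing functions $\chi$ and $\psi$ as follows. The function $\chi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $\psi$ takes values in $[0,10]$, with $\psi'=1$ on $[-1,6]$ and $\psi'=0$ outside $[-2,7]$. Put $s_0=6$, $\pi_e=\sum_{t\in I_e}\chi(s_t-1)$, $\pi_0=N$ and $\pi_{E+1}=0$. Define
\begin{align*}
U(\bxi)&=-\sum_{t=1}^H\big[\chi(s_{t-1})\psi(u_t)+\chi(s_t)\psi(s_{t-1})\big]-\sum_{e=1}^E\big[10\pi_e+(\pi_{e-1}-\pi_{e+1})\psi(q_e/N)\big],\\
h_t(\bxi)&=\max\big\{0,\ u_t-s_t-1+(q_{e(t)}-N)/m\big\}.
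\end{align*}
Each hinge $h_t$ is convex and $2$-Lipschitz, and $|U|\le40H$. In the second sum of $U$, the total coefficient of each $\pi_e$ with $e\in[E]$ is nonnegative. So that part of $U$, like each term of the first part, is nonincreasing in every $u_t$ and $s_t$.

All partial derivatives of $U$ are $O(1)$. Every row of its Hessian has absolute sum $O(1)$: the row of $q_e$ has at most $2N+1$ nonzero entries, each $O(1/N)$, and every other row has $O(1)$ nonzero entries, each $O(1)$. Since $\sqrt D=O(N)$, there is an absolute constant $C_0\ge1$ such that $U$ is $C_0$-weakly convex and $C_0N$-Lipschitz.

\begin{lemma}\label{lem:chain}
Let $\bxi\in P$.
\begin{enumerate}
\item[(i)] All but at most $5N$ hinges vanish on a neighborhood of $B(\bxi,m/8)$.
\item[(ii)] If $s_H<2$, there is a unit direction at $\bxi$, feasible for $P$, along which $U+\sum_th_t$ has derivative at most $-1/2$.
\end{enumerate}
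\end{lemma}

\begin{proof}
(i) At most five groups have $q_e>N/2$. In every other group, the affine function inside $h_t$ is at most $6-m/2+m/4<0$ on the ball.

(ii) Let $t-1$ be the last index with $s_{t-1}\ge2$. Then $1\le t\le H$. Put $e=e(t)$. In each of the following cases we give a feasible direction of norm at most $\sqrt3$ with derivative at most $-(1-2/N)$, which suffices.

\emph{Case 1: $s_k<3$ for some $1\le k\le t-2$.} Take the largest such $k$, so that $s_{k+1}\ge2$, and increase $s_k$. The term $-\chi(s_{k+1})\psi(s_k)$ decreases at rate $1$, and the rest does not increase.

\emph{Case 2: $u_t<6$.} Increase $u_t$ and $s_t$ at rate $1$. The hinges do not change, and $-\chi(s_{t-1})\psi(u_t)$ decreases at rate $1$.

\emph{Case 3: $u_t=6$ and $q_e=N$.} Then $h_t>0$, and increasing $s_t$ decreases it at rate $1$.

\emph{Case 4: $q_e<N$, and Case 1 does not hold.} Now $\pi_k\ge N-1$ for $k<e$, and $\pi_k=0$ for $k>e$. Increase $q_e$ at rate $1$. Also increase, at rate $1/m$, every $s_k<6$ with $k\in I_e$. No hinge increases, because those with $s_k=6$ vanish near $\bxi$. The motion of $q_e$ changes $U$ at rate $-(\pi_{e-1}-\pi_{e+1})/N\le-1+1/N$.

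If the constraint $\sum_kq_k\le3N$ is tight, some $e'$ with $|e'-e|\ge2$ has $q_{e'}>0$. In that case also decrease $q_{e'}$ at rate $1$. This increases no hinge, and it changes $U$ at rate $(\pi_{e'-1}-\pi_{e'+1})/N\le1/N$. The squared norm of the whole direction is at most $2+N/m^2=3$.
\end{proof}

\subsection{The Losses}
Let $\V\in\RB^{d\times D}$ have orthonormal columns, and give each hinge an \emph{owner} $\iota_t\in[n]$. Choose $R\ge m$ with $P\subseteq B(\0,R/10)$. Put $C_2=C_0+10^4$ and $\Lambda=3(48nH+C_2N)$. With $\bxi=\V^T\x$, define
\begin{align*}
\omega(\x)&=\max\{\dist(\bxi,P),\ 2(\|\x\|-R)\},\\
f_i(\x)&=\max\Big\{U(\bxi)+n\sum_{t:\,\iota_t=i}h_t(\bxi)+C_2N\omega(\x),\ \ \Lambda\big(\omega(\x)-m/16\big)\Big\}.
\end{align*}
The function $\omega$ is convex, nonnegative and $2$-Lipschitz, so every $f_i$ is $C_0$-weakly convex. The first branch of $f_i$ is strictly larger where $\omega\le m/32$, because it is at least $-40H$. The second is strictly larger where $\omega\ge m/10$. Indeed, $h_t\le6+2\omega$, so there the first branch is at most $(48nH+C_2N)\omega$, while the second is at least $3\Lambda\omega/8$.

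\begin{lemma}\label{lem:inst}
For every choice of $\V$ and of the owners:
\begin{enumerate}
\item[(i)] $F(\0)-\inf F\le80H$, and $\bar L(\w,m/128)\le3C_2N$ whenever $F(\w)\le F(\0)$.
\item[(ii)] If $M$ is defined with any parameter $c\ge C_0$, then $\|\nabla M(\x)\|\le1/3$ implies $\|\x\|\le2R$ and $s_H>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $F(\0)=U(\0)\le40H$ and $F\ge-40H+C_2N\omega$. This bounds the gap. It also shows that $F(\w)\le F(\0)$ implies $\omega(\w)\le80m/C_2\le m/64$. On $B(\w,m/128)$ we then have $\omega\le m/32$, so only first branches are active. The image of this ball under $\V^T$ lies within distance $m/8$ of one point of $P$. By Lemma~\ref{lem:chain}(i), $\bar L(\w,m/128)\le(C_0+10+2C_2)N\le3C_2N$.

(ii) We first show that if $\omega(\x)>0$ or $s_H<2$, then some $\v$ with $\|\v\|\le\sqrt2$ has $F'(\x;\v)\le-1/2$. Let $\x_\perp=\x-\V\bxi$ and $\v=\V\v_1-\x_\perp/\|\x_\perp\|$, omitting the last term if $\x_\perp=\0$. Here $\v_1$ is
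\begin{itemize}
\item the unit vector from $\bxi$ toward its projection onto $P$, if $\bxi\notin P$;
\item zero, if $\bxi\in P$ and $\omega(\x)>0$;
\item the direction of Lemma~\ref{lem:chain}(ii), if $\omega(\x)=0$.
\end{itemize}
In all three cases $\bxi^T\v_1\le-\|\bxi\|+R/5$, and hence $\x^T\v\le-\|\x\|+R/5$. The radial term of $\omega$ is active only if $\|\x\|\ge R$, and then its derivative along $\v$ is at most $-8/5$. Consequently $\omega'(\x;\v)\le-1$ if $\omega(\x)>0$, and $\omega'(\x;\v)=0$ if $\omega(\x)=0$.

If $\omega(\x)=0$, the claim follows from Lemma~\ref{lem:chain}(ii). If $\omega(\x)\ge m/10$, then $F'(\x;\v)\le-\Lambda$. In the remaining case, let $k_i$ count the hinges of owner $i$ that do not vanish near $\bxi$. Then $\sum_ik_i\le5N$ by Lemma~\ref{lem:chain}(i). Both branches of $f_i$ have derivative at most $C_0N+2nk_i-C_2N$. So $F'(\x;\v)\le(C_0+10-C_2)N\le-1$, and the claim holds.

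At all such points, every subgradient of $F$ has norm at least $1/(2\sqrt2)>1/3$. Now let $\|\nabla M(\x)\|\le1/3$. By (\ref{eq:moreau}), the point $\x^\sharp$ must have $\omega=0$ and $s_H\ge2$. Since $\|\x-\x^\sharp\|\le1/6$, the conclusion follows.
\end{proof}

\subsection{The Query Bound}
\begin{lemma}\label{lem:query}
Draw $\V$ uniformly, and draw the owners independently and uniformly from $[n]$. If $d$ is large enough in terms of $n,m,E$, then any algorithm making at most $nH/8$ queries outputs a point with $\|\x\|\le2R$ and $s_H>1$ with probability at most $1/10$.
\end{lemma}

\begin{proof}
At \emph{level} $t\in[H]$, call the coordinates $s_t,u_{t+1},s_{t+1},\dots,u_H,s_H$ \emph{hidden}. Define $f_i^{[t]}$ from $f_i$ by replacing the hidden columns of $\V$ with zero and deleting the hinges $h_k$ with $k\ge t$. Put $f_i^{[H+1]}=f_i$. Call $\x$ \emph{blind} at level $t$ if $\|\x\|>2R$, or if all its hidden coordinates have absolute value less than $1/4$.

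We claim that, near a point $\x$ that is blind at level $t$,
\[
f_i=f_i^{[t+1]}\ \text{ for every }i,\qquad\text{and}\qquad f_i=f_i^{[t]}\ \text{ for }i\ne\iota_t .
\]
If $\|\x\|>2R$, then $\dist(\bxi,P)\le\|\x\|<2(\|\x\|-R)$, also after columns are set to zero. All three functions then equal the same radial branch.

Otherwise, setting hidden coordinates to zero changes neither $U$ nor $\omega$ near $\x$. For $U$, this is because $\chi$ vanishes on $(-\infty,1]$. For $\omega$, it is because these coordinates are interior to their intervals in $P$. If $\omega(\x)\ge m/10$, the common second branch is strictly larger in all three functions. If $\omega(\x)<m/10$, then $q_e\le N+m/10$ for all $e$. For $k>t$, the affine function inside $h_k$ is then less than $1/2-1+1/10<0$. Finally, $h_t$ occurs only in the loss of $\iota_t$, and it involves no coordinate hidden at level $t+1$. This proves the claim.

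Fix the random seed of the algorithm, and consider an auxiliary run that starts at level~1. When a query $(i,\x)$ is made at level $t\le H$, the level rises to $t+1$ if $i=\iota_t$. The query is then answered from the function of the current level. By the claim, the auxiliary and real runs agree as long as every query is blind at the level at which it is made.

In the auxiliary run, a column of $\V$ need not be drawn until it stops being hidden. Given the history, each hidden column is uniform on a unit sphere in a space of dimension at least $d-D$. By Chebyshev's inequality, a query or the output fails to be blind with probability at most $64DR^2/(d-D)$. For large $d$, all of them are blind with probability at least $19/20$.

When level $t$ is entered, $\iota_t$ is uniform and independent of the history, and the answers do not depend on it until it is queried. So, given the history, this level is left after fewer than $n/2$ queries with probability at most $1/2$. To reach level $H+1$ within $nH/8$ queries, this must happen at $3H/4$ or more levels. By the Azuma--Hoeffding inequality, the probability of that is at most $\exp(-H/8)\le1/20$.

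Outside these two bad events, the real output is blind at a level at which $s_H$ is hidden. It then has $\|\x\|>2R$ or $|s_H|<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\w_0=\0$ and use the losses $\x\mapsto3\epsilon\ell f_i(\x/\ell)$, where now
\[
m=\Big\lfloor\sqrt{\frac G{9C_2\epsilon}}\Big\rfloor,\qquad\ell=\frac{128r}m,\qquad E=\min\Big\{m,\ \Big\lfloor\frac\Delta{240\,\epsilon\ell m^2}\Big\rfloor\Big\}.
\]
Put $c'=c\ell/(3\epsilon)$. We have $c'=\Theta(cr/\sqrt{G\epsilon})$, and
\[
\frac{\Delta}{240\,\epsilon\ell m^2}=\Theta\Big(\frac{\Delta m}{Gr}\Big)=\Theta\Big(\frac\Delta{r\sqrt{G\epsilon}}\Big).
\]
For small enough $\kappa_0$, condition (\ref{eq:small}) and $cr\le G$ therefore ensure $m\ge32$, $c'\ge C_0$ and $E\ge1$.

The scaled losses are $c$-weakly convex. By Lemma~\ref{lem:inst}(i), the initial gap is at most $240\epsilon\ell H\le\Delta$. By the same lemma, the mean local constant at radius $\ell m/128=r$ is at most $9C_2\epsilon N\le G$ on the sublevel set. So Assumption~\ref{ass} holds.

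The scaled Moreau gradient at $\x$ is $3\epsilon$ times the unscaled one, with parameter $c'$, at $\x/\ell$. By Lemmas~\ref{lem:inst}(ii) and~\ref{lem:query}, an algorithm making at most $nH/8$ queries succeeds with probability at most $1/10$ on the random instance, and hence on some fixed instance. Finally, $H=Em^2=\Theta(\min\{1,\Delta/(Gr)\}(G/\epsilon)^{3/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, run LASEL with $\beta=1/4$ and the smallest power of two $m$ with $CG/m^2\le\epsilon/4$. Return a uniformly random center. By Theorem~\ref{thm:main} and Markov's inequality, it is $\epsilon$-stationary with probability at least $1/2$. Condition (\ref{eq:small}) implies the conditions on $m$ in that theorem.

The second term of the lower bound is Theorem~\ref{thm:lower}. For the first term we use Theorem~3.1 of \citet{LP26}. It states that if $\epsilon\le\frac1{512}\min\{G,\sqrt{c\Delta}\}$ and $\Delta\le\frac{G^2}c\exp(\frac{G^2}{200\epsilon^2})$, then a randomized algorithm needs at least $2^{-29}cG^2\Delta/\epsilon^4$ queries to find an $\epsilon$-stationary point with any fixed positive probability, over $G$-Lipschitz, $c$-weakly convex functions with initial gap at most $\Delta$. Here $\Delta\le Gr\le G^2/c$. Also, (\ref{eq:small}) gives $\epsilon\le\kappa_0G$ and $\epsilon\le\kappa_0c\Delta/G$, hence $\epsilon\le\kappa_0\sqrt{c\Delta}$. So their theorem applies, and we take all $f_i$ equal to their hard function.
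\end{proof}

\end{document}
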